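# Committed Policy Mixtures: How Posterior Sampling Hides Its Own Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an imitation learner that draws a policy from its Bayesian posterior, follows it for $L$ steps before drawing again, and receives a sampled expert label at every visited state. For two candidate policies, drawing once per episode is known to remove the horizon dependence of per-step mixing. We show that this comparison reverses for large stochastic classes. Suppose there are $A\ge2$ actions, the prior gives the expert mass at least $e^{-\kappa}$ with $\kappa\ge\log2$, and the finite class may have any size. For $2\le L\le H$, the worst-case cumulative loss over $n$ episodes of length $H$ is
$$\Theta\Big(\min\Big\{n,\sqrt{n\kappa\,(H/L)\,A^{L-1}}\Big\}\Big).$$
The law holds for squared trajectory Hellinger distance, total variation, and return gap. On our lower-bound instances, per-step mixing loses only $O(H\kappa)$ in Hellinger distance and return. We also settle the open class-size dependence of per-episode sampling. With a uniform prior on $B$ policies and unrestricted finite action sets, its worst-case cumulative Hellinger loss is $\Theta(\log B)$ at horizon one and $\Theta(\log^2B)$ at every larger horizon. Matching bounds for all likelihood exponents in $(0,1]$ show how much tempering removes the extra cost.

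## 1 Introduction

A learner with a posterior over policies must decide how long to follow each sample. Following one sample for a whole episode keeps its actions coherent. It also lets the sample steer toward the states where its own later actions are wrong. Do expert labels at those states repair the posterior?

Labeling the learner's states is the basis of DAgger (Ross et al., 2011). Anonymous (2026) analyzes Bayesian updates under this feedback. For two stochastic policies, redrawing at every step from frozen weights has cumulative Hellinger loss $\Theta(\log^\star H)$, whereas one draw per episode has constant loss. For $B$ policies, that paper bounds the per-episode loss by $O(B)$ and leaves its order open. Per-episode sampling has horizon-free $O(\log B)$ guarantees when the expert is deterministic (Li & Zhang, 2025), or when the likelihood is replaced by its square root (Lee et al., 2026). In sequence prediction, the ordinary Bayesian mixture has total loss bounded by the logarithm of the inverse prior mass of the truth (Hutter, 2003). These results suggest that per-episode Bayesian sampling should have a similar guarantee.

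A short example shows why it does not. The expert flips $H-1$ fair coins and then takes a safe action. Each wrong policy stores one binary word for each initial context. It plays that word, and it takes a failing action at the state reached by that word. At the other final states it acts safely. Under the prior, the stored words are independent and uniform.

Every wrong policy fails whenever it is deployed, and the failure state receives a correct label. However, the first $H-1$ labels are fresh coin flips. Except with probability $2^{-(H-1)}$, they spell a word that the learner did not play. The policies storing that word gain a likelihood factor $2^{H-1}$, and their failure state has not been visited. In a new context, their gain exactly replaces the weight of all refuted policies. The posterior probability of the expert does not move.

The paper makes three contributions.

1. **A commitment-length law.** For unrestricted finite classes and commitments of at least two steps, we determine the worst-case loss in terms of rounds, horizon, commitment length, actions, and prior mass (Theorem 1). Per-episode sampling can keep a constant average return gap for exponentially many episodes, even when the expert has half of the prior.

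2. **The cost of class size.** For a uniform prior, unrestricted finite action sets, and $H\ge2$, per-episode Bayesian sampling has worst-case cumulative Hellinger loss $\Theta(\log^2B)$ (Theorem 4). This answers the question in Appendix G of Anonymous (2026).

3. **The required tempering.** For $H\ge2$ and unrestricted finite classes and action sets, per-episode sampling with likelihood exponent $\alpha<1$ has worst-case cumulative Hellinger loss $\Theta(\kappa/(\alpha(1-\alpha)))$. Thus the guarantee of Lee et al. (2026) must deteriorate as the update approaches Bayes' rule (Section 4.2).

## 2 Problem setup

The environment is a Markov decision process (MDP) with horizon $H$, a countable state space that records time, and $A$ actions. Each trajectory has a return in $[0,1]$. A class $\Pi$ of stochastic policies contains the expert $\pi^\star$ and is finite unless stated otherwise. Write $P^\pi$ for the state-action trajectory law of $\pi$, and $P^\star=P^{\pi^\star}$. The prior satisfies $w_1(\pi^\star)\ge e^{-\kappa}$, where $\kappa\ge\log2$. A uniform prior on $B$ policies has $\kappa=\log B$.

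A learner with *commitment length* $L$ divides the episode into consecutive blocks of $L$ steps, with a shorter last block if necessary. In round $t$, it draws an independent policy from $w_t$ for each block and follows it during that block. Let $Q_t$ be the resulting trajectory law, averaged over these draws. The case $L=1$ is frozen per-step mixing (PS), and $L=H$ is per-episode sampling (PE).

After the episode, the learner receives labels $a'_h\sim\pi^\star(\cdot\mid s_h)$, independent given the trajectory. It updates by
$$w_{t+1}(\pi)\propto w_t(\pi)\Lambda_t(\pi)^\alpha,\qquad \Lambda_t(\pi)=\prod_{h=1}^H\frac{\pi(a'_h\mid s_h)}{\pi^\star(a'_h\mid s_h)}.$$
The exponent $\alpha=1$ gives Bayes' rule, and $0<\alpha<1$ gives a tempered update.

We consider three losses in round $t$. They are the squared Hellinger distance $\mathsf h^2(P^\star,Q_t)=1-\sum\sqrt{P^\star Q_t}$, the total variation $\mathrm{TV}(P^\star,Q_t)$, and the return gap $\Delta_t$, which is the expected return under $P^\star$ minus that under $Q_t$. They satisfy
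$$\max\{\mathsf h^2,|\Delta_t|\}\le \mathrm{TV}\le\sqrt{2\mathsf h^2}.\tag{1}$$
If the expert has return one almost surely, then also $\Delta_t\le2\mathsf h^2$. To see this, let $f$ be the learner's probability of a smaller return. Then $\Delta_t\le f$ and $\mathsf h^2\ge1-\sqrt{1-f}\ge f/2$.

## 3 How commitment hides errors

Does the prior mass of the expert control the loss? Throughout this section, $\alpha=1$. For per-step mixing, the entropy argument of Anonymous (2026, Theorem 13) gives a positive answer. In the form recorded in Appendix B.3, it yields
$$\sum_{t\ge1}\mathbb E\,\mathsf h^2(P^\star,Q_t)\le3H\kappa\qquad(L=1).\tag{2}$$
Once the learner commits for two steps, no bound in terms of $H$, $A$, and $\kappa$ alone is possible.

**Theorem 1 (Commitment-length law).** *Fix integers $A\ge2$, $2\le L\le H$, and $n\ge1$, and a real $\kappa\ge\log2$. Put $W=(H/L)A^{L-1}$. For any of the three losses, let $\mathcal L$ be the supremum of its expected sum over $n$ rounds of Bayesian updating. The supremum ranges over MDPs with horizon $H$ and $A$ actions, finite classes containing the expert, and priors with $w_1(\pi^\star)\ge e^{-\kappa}$. Then*
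$$\tfrac1{128}\min\{n,\sqrt{n\kappa W}\}\ \le\ \mathcal L\ \le\ \min\{n,8\sqrt{n\kappa W}\}.$$
*The lower-bound instances have deterministic transitions and an expert whose return is always one.*

For PE, $W=A^{H-1}$, so the worst-case average loss stays above a constant for $\kappa A^{H-1}$ episodes. On the same instances, (2) bounds the cumulative return gap of PS by $6H\kappa$ over all rounds. The two learners have the same class, prior, label rule, and update.

The exponential factor has a simple source. Bayes' rule predicts label sequences well on average. A committed learner needs accurate predictions after one particular sequence, namely its own actions within the block. At the end of a block there are $A^{L-1}$ possible sequences. The upper bound pays for this change of measure, and the construction shows that the full cost can occur.

The instance in Theorem 1 depends on $n$. A single countable class already shows that two-step commitment can have infinite total loss.

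**Proposition 2 (One instance for all rounds).** *Let $f(n)=o(\sqrt n)$. There are an MDP with $H=A=2$, a countable class, and a prior with $w_1(\pi^\star)=1/2$ such that Bayesian PE satisfies $\sum_{t\le n}\mathbb E\,\mathsf h^2(P^\star,Q_t)\ge f(n)$ for infinitely many $n$. On this instance, PS has total Hellinger loss at most $6\log2$.*

Exponential delay also occurs when no label can eliminate a policy.

**Proposition 3 (Bounded action probabilities).** *Let $1\le n\le\frac14e^{(H-1)/32}$. There is a two-action instance with a finite class, $w_1(\pi^\star)=1/2$, and all action probabilities in $[1/4,3/4]$, on which Bayesian PE has $\sum_{t\le n}\mathbb E\Delta_t\ge n/32$.*

Appendix B proves these three statements.

## 4 Controlling the loss through class size and tempering

The construction replaces refuted policies by others that fit the labels by chance. A small class limits the supply of replacements, and tempering reduces their gain. The next theorem measures both effects for PE.

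Let $\mathcal C_\alpha(B,H,\kappa)$ be the supremum of $\sum_{t\ge1}\mathbb E\,\mathsf h^2(P^\star,Q_t)$ under PE with exponent $\alpha$. It ranges over MDPs with horizon $H$ and any finite action set, classes of $B$ policies containing the expert, and priors with $w_1(\pi^\star)\ge e^{-\kappa}$.

**Theorem 4 (Class-size and tempering law).** *Let $B\ge2$, $\log2\le\kappa\le\log B$, and $0<\alpha\le1$. With universal constants and the convention $1/0=\infty$,*
$$\mathcal C_\alpha(B,H,\kappa)=\begin{cases}\Theta(\kappa/\alpha),&H=1,\\[4pt] \Theta\Big(\dfrac\kappa\alpha+\kappa\min\Big\{\dfrac1{1-\alpha},\ \log B\Big\}\Big),&H\ge2.\end{cases}$$
*For $\kappa=\log B$, the lower bounds hold with the uniform prior.*

### 4.1 How much does a finite class cost?

Taking $\alpha=1$ and a uniform prior gives $\Theta(\log^2B)$ for every $H\ge2$. The lower bound uses about $\log B$ groups of wrong policies. The groups dominate the posterior in turn, and each retains its weight through about $\log B$ informative episodes.

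For comparison, Anonymous (2026) shows that PS has worst-case loss $\Theta(H\log B)$ when $B>H^2$, and that updating after each label costs at most $5\log B$. Within that range of class sizes, PE therefore has the larger worst case when $2\le H\ll\log B$, and PS has the larger one when $H\gg\log B$. Per-episode sampling and per-label updating have the same order for two policies, but separate as the class grows.

### 4.2 How much tempering is enough?

For fixed $\kappa$, $H\ge2$, and $\alpha<1$, the supremum over class sizes is $\Theta(\kappa/(\alpha(1-\alpha)))$. The factor $1/\alpha$ is the cost of slow updates, which also appears in the two-policy analysis of Anonymous (2026). The factor $1/(1-\alpha)$ is the cost of replacing refuted policies. An $O(\kappa)$ guarantee for all classes holds exactly when $\alpha$ stays bounded away from both zero and one.

The upper bound in Theorem 4 builds on the comparison inequality of Lee et al. (2026), who treat $\alpha=1/2$ with a uniform prior. The new ingredient is the matching construction. Both proofs are in Appendix C.

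## 5 Conclusion

A committed Bayesian mixture can predict its labels accurately while continuing to fail on its own rollouts. Over unrestricted finite classes, the resulting delay is exponential in the commitment length. With a uniform prior, unrestricted action sets, and at least two steps, the same mechanism costs per-episode sampling one extra logarithm of the class size. The advantage of per-episode sampling for two policies therefore does not extend to general stochastic classes under Bayes' rule. A fixed amount of tempering restores it.

## References

Anonymous. Frozen policy mixtures: How deployment limits feedback in imitation learning. Under review at ICLR 2027, 2026.

Andrew Barron, Mark J. Schervish, and Larry Wasserman. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27(2), 1999.

Anirban Bhattacharya, Debdeep Pati, and Yun Yang. Bayesian fractional posteriors. *Annals of Statistics*, 47(1), 2019.

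Dylan J. Foster, Adam Block, and Dipendra Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

Marcus Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *Journal of Machine Learning Research*, 4, 2003.

Donghoon Lee, Hyeonwoo Gil, and Shinjin Kang. The price of noise in online imitation learning, 2026. arXiv:2612.38141.

Érik Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13(2), 1977.

Yichen Li and Chicheng Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. In *NeurIPS*, 2025. arXiv:2412.07057.

Pedro A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control, 2021. arXiv:2110.10819.

Stéphane Ross, Geoffrey Gordon, and Drew Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

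Ved Sriraman, Peihan Liu, Daniel Hsu, and Adam Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback, 2026. arXiv:2606.30923.

Stephen Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32(5), 2004.

Tong Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

## A Protocol distinctions and related work

| Deployment | Update | Cumulative $\mathsf h^2$ | Source |
|---|---|---|---|
| Per step | Bayes, after each episode | $O(H\log B)$ | Anonymous (2026) |
| Per step | Bayes, after each label | $O(\log B)$ | Anonymous (2026) |
| Per episode | Square-root likelihood | $O(\log B)$ | Lee et al. (2026) |
| Per episode | Bayes | $O(B)$ | Anonymous (2026) |
| Per episode | Bayes, $H\ge2$ | $\Theta(\log^2B)$ | Theorem 4 |

Table 1: Worst-case guarantees for $B$ stochastic policies with a uniform prior and unrestricted finite action sets.

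Our constructions borrow an idea from the inconsistency example of Barron et al. (1999): many individually wrong models can have an average that resembles the truth. That example concerns the posterior. The Bayesian predictive mixture still obeys its cumulative prediction guarantee. Our lower bounds concern the deployed mixture $Q_t$ itself. If the data were the expert's own trajectories, this mixture would have total Hellinger loss at most $\kappa/2$ by the classical prediction bound. The failure requires that actions determine the states while separate draws supply the labels.

Ortega et al. (2021) discuss sequence models that treat their own actions as evidence about a latent variable. A committed mixture conditions on its actions in this way, as (5) below shows. Tempering is a standard remedy for poor posterior concentration (Zhang, 2006; Bhattacharya et al., 2019). Sums of powers of prior weights, which we use in Appendix C.1, appear in Walker (2004) and Zhang (2006).

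Sriraman et al. (2026) prove an exponential horizon cost for offline learning from a noisy expert. Our labels are clean, and our lower bounds concern the stated learning rules. Other rules are horizon-free on finite realizable classes, including log-loss behavior cloning (Foster et al., 2024) and the tempered learner of Lee et al. (2026).

We use one external result. Define the evidence against $\pi$ on a rollout of $\pi'$ by
$$\Gamma(\pi;\pi')=1-\mathbb E_{P^{\pi'}}\prod_{h=1}^H\sum_a\sqrt{\pi^\star(a\mid s_h)\pi(a\mid s_h)}.$$

**Lemma 5 (Lee et al., 2026, Theorem 3 and Equation (8)).** *For any policies $\pi^\star,\pi,\pi'$ in an MDP with countable state and action sets,*
$$\mathsf h^2(P^\star,P^\pi)\le120\,[\Gamma(\pi;\pi')+\Gamma(\pi';\pi)],\qquad \mathsf h^2(P^\star,P^\pi)\le6\,\Gamma(\pi;\pi).$$

This lemma enters only (2) and the upper bound of Theorem 4.

## B Constructions and proofs for the commitment-length law

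### B.1 A refuted policy leaves a replacement

Let the actions be $0,\dots,A-1$, and put $J=\lfloor H/L\rfloor$. Fix $\varepsilon\in(0,1/2]$ and an integer $N$. An episode begins with a uniform context $x\in[N]$. The state records $x$ and all previous actions.

A *word* is a string of $L-1$ actions. It is *marked* if its first letter is nonzero. There are $K=(A-1)A^{L-2}$ marked words. Define a law $\nu$ on words as follows. The first letter is zero with probability $1-\varepsilon$ and is otherwise uniform on the nonzero actions. The other letters are independent and uniform. Each marked word then has probability $\varepsilon/K$.

In each of the $J$ complete blocks, the expert plays a word with law $\nu$ and then plays $0$. A wrong policy is indexed by a table of words $\theta=(\theta_{x,j})_{x\in[N],\,j\in[J]}$. In block $j$ of context $x$, it acts as follows.

- At the first $L-1$ positions, it plays the corresponding letter of $\theta_{x,j}$, whatever the history.
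- At the last position, it is uniform on $\{0,1\}$ if the word just played equals $\theta_{x,j}$ and is marked. Otherwise it plays $0$.

Every policy plays $0$ after the complete blocks. The return is one if all complete blocks end in $0$, and zero otherwise. The expert has prior mass $e^{-\kappa}$. The remaining mass is distributed by drawing all table entries independently from $\nu$.

Let $\omega_t$ be the posterior mass of the wrong policies, and let $R_t=\omega_t/(1-\omega_t)$ be their odds. Call a context *fresh* if it has not appeared in an earlier episode. In block $j$, let $u_j$ be the learner's word and $u'_j$ the word formed by the labels. A *collision* is a block in which $u_j=u'_j$ and this word is marked.

**Lemma 6 (A fresh context).** *Condition on the past and on a fresh context in round $t$. The failure probability is $1-(1-\omega_t\varepsilon/2)^J$. The number $C_t$ of collisions has mean $J\varepsilon^2/K$, and $R_{t+1}=2^{-C_t}R_t$.*

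*Proof.* Past likelihoods do not involve the table entries of a fresh context $x$. Given that the policy is wrong, those entries are therefore still independent with law $\nu$.

The learner draws independently for each block, and its behavior within a block does not depend on earlier blocks. Its word has law $\nu$ whether it draws the expert or a wrong policy. It fails in the block with probability $\omega_t\varepsilon/2$. This proves the first claim.

The expert's action distribution depends only on time. Hence the label words have law $\nu$ and are independent of the learner's words. Each block is a collision with probability $K(\varepsilon/K)^2$.

The last label of every complete block is $0$. A table that matches $u'_j$ gives this label probability $1/2$ in a collision and probability one otherwise. Thus
$$\Lambda_t(\theta)=2^{-C_t}\prod_{j=1}^J\frac{\mathbf 1\{\theta_{x,j}=u'_j\}}{\nu(u'_j)}.$$
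Averaging over the entries gives $2^{-C_t}$. □

*Proof of the lower bound in Theorem 1.* Choose
$$N=2n^2,\qquad\varepsilon=\frac12\min\Big\{\frac1J,\sqrt{\frac{\kappa K}{nJ}}\Big\}.$$
Some context repeats in the first $n$ episodes with probability at most $\binom n2/N\le1/4$. The expected total number of collisions in those of the episodes with fresh contexts is at most $nJ\varepsilon^2/K\le\kappa/4$. By Markov's inequality, the event $E$ that all $n$ contexts are distinct and at most $\kappa$ collisions occur has probability at least $1/2$.

On $E$, Lemma 6 gives
$$R_t\ge(e^\kappa-1)2^{-\kappa}\ge1-e^{-\kappa}\ge\tfrac12\qquad(t\le n),$$
so $\omega_t\ge1/3$. Let $f_t\ge0$ be the failure probability given the past and the current context. Then $\mathbb E\Delta_t=\mathbb Ef_t$. On $E$, we have $f_t\ge1-e^{-J\varepsilon/6}\ge J\varepsilon/8$, because $J\varepsilon\le1/2$. Consequently,
$$\sum_{t\le n}\mathbb E\Delta_t\ge\frac{nJ\varepsilon}{16}=\frac1{32}\min\{n,\sqrt{n\kappa JK}\}\ge\frac1{64}\min\{n,\sqrt{n\kappa W}\}.$$
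The last step uses $J\ge H/(2L)$ and $K\ge A^{L-1}/2$. The expert always has return one, so $\mathsf h^2\ge\Delta_t/2$ and $\mathrm{TV}\ge\Delta_t$. □

### B.2 Total variation from one-step distances

The upper bound needs a square root inside the expectation. The following estimate is a form of Lenglart's (1977) domination inequality. We give a direct proof.

**Lemma 7 (Trajectory comparison).** *Let $P\ll Q$ be trajectory laws with the same initial distribution and transitions. Let $e_h$ be the squared Hellinger distance between their conditional action laws, given the history through $s_h$. Then*
$$\mathrm{TV}(P,Q)\le\sqrt{32}\ \mathbb E_Q\Big(\sum_{h=1}^He_h\Big)^{1/2}.$$

*Proof.* Let $X_h$ be the likelihood ratio of $P$ to $Q$ through action $h$, with $X_0=1$. Condition on the history through $s_h$, and write $X_h=xU$ with $x=X_{h-1}$. Then $\mathbb EU\le1$ and $\mathbb E\sqrt U=1-e_h$.

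Put $\phi(x)=(1-\sqrt x)_+^2$. For $x\le1$,
$$\mathbb E\phi(xU)\le1-2\sqrt x(1-e_h)+x\le\phi(x)+2e_h.$$
For $x>1$, monotonicity gives $\mathbb E\phi(xU)\le\mathbb E\phi(U)\le2e_h$, so the same conclusion holds.

Set $S_h=2\sum_{i\le h}e_i$ and $Y_h=\sqrt{\phi(X_h)+S_h}$. By Jensen's inequality, the conditional expected increment of $Y$ is at most
$$\sqrt{Y_{h-1}^2+4e_h}-Y_{h-1}\le\sqrt{S_{h-1}+4e_h}-\sqrt{S_{h-1}}\le2\big(\sqrt{S_h}-\sqrt{S_{h-1}}\big).$$
Both inequalities use concavity of the square root. Summing gives $\mathbb EY_H\le2\mathbb E\sqrt{S_H}$. Finally,
$$\mathrm{TV}(P,Q)=\mathbb E(1-X_H)_+\le2\mathbb E\sqrt{\phi(X_H)}\le4\mathbb E\sqrt{S_H}.\qquad\square$$

### B.3 Information at the learner's own action sequence

For a state sequence $s$, define the true and predicted label laws and their divergence:
$$\lambda^\star_s=\bigotimes_h\pi^\star(\cdot\mid s_h),\qquad\bar\lambda_s=\sum_\pi w_t(\pi)\bigotimes_h\pi(\cdot\mid s_h),\qquad I_t(s)=\mathrm{KL}(\lambda^\star_s\|\bar\lambda_s).$$
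For any $\alpha\in(0,1]$, concavity gives
$$\log\frac{w_{t+1}(\pi^\star)}{w_t(\pi^\star)}=-\log\sum_\pi w_t(\pi)\Lambda_t(\pi)^\alpha\ge-\alpha\log\sum_\pi w_t(\pi)\Lambda_t(\pi).$$
Given the past and the trajectory, the right side has mean $\alpha I_t(s)$. Telescoping yields the standard information budget
$$\sum_{t\ge1}\mathbb EI_t\le\kappa/\alpha.\tag{3}$$

*Proof of (2).* For $L=1$, the learner follows $\mu=\sum_\pi w_t(\pi)\pi$, and $\mu(\cdot\mid s_h)$ is a marginal of $\bar\lambda_s$. Data processing and $\mathrm{KL}\ge2\mathsf h^2$ bound each one-step squared Hellinger distance by $I_t(s)/2$. Hence $\Gamma(\mu;\mu)\le\frac H2\mathbb E_{Q_t}I_t$. Apply the second bound of Lemma 5 and then (3). The argument also covers countable classes. □

*Proof of the upper bound in Theorem 1.* Fix a round and its past. We have $P^\star\ll Q_t$, because every draw selects the expert with positive probability. For a step $h$ in the block starting at $b$, put
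$$p_h=\prod_{i=b}^{h-1}\pi^\star(a_i\mid s_i),\qquad q_h=\sum_\pi w_t(\pi)\prod_{i=b}^{h-1}\pi(a_i\mid s_i).\tag{4}$$
Under $Q_t$, we have $q_h>0$ almost surely. The conditional law of the next action is
$$\mu_h(a)=\frac1{q_h}\sum_\pi w_t(\pi)\,\pi(a\mid s_h)\prod_{i=b}^{h-1}\pi(a_i\mid s_i).\tag{5}$$
Let $e_h=\mathsf h^2(\pi^\star(\cdot\mid s_h),\mu_h)$.

Fix the whole trajectory, and marginalize $\lambda^\star_s$ and $\bar\lambda_s$ to coordinates $b,\dots,h$. In the Hellinger sum for these marginals, keep only the strings that begin with the learner's actions $a_b,\dots,a_{h-1}$. This gives
$$\begin{aligned}I_t(s)&\ge\sum_a\Big(\sqrt{p_h\pi^\star(a\mid s_h)}-\sqrt{q_h\mu_h(a)}\Big)^2\\&=\big(\sqrt{p_h}-(1-e_h)\sqrt{q_h}\big)^2+q_h(2e_h-e_h^2)\ \ge\ q_he_h.\end{aligned}$$
Thus $\sum_he_h\le I_t(s)\sum_h1/q_h$ on every trajectory of positive probability.

Within a block, $q_b=1$ and $q_{h+1}=q_h\mu_h(a_h)$. The conditional mean of $1/\mu_h(a_h)$ is at most $A$, so $\mathbb E_{Q_t}[1/q_h]\le A^{h-b}$. The average of these bounds over a shorter last block is at most their average over a complete block. Therefore
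$$\mathbb E_{Q_t}\sum_{h=1}^H\frac1{q_h}\le\frac HL\sum_{i=0}^{L-1}A^i\le2W.$$
Lemma 7 and Cauchy–Schwarz now give
$$\mathrm{TV}(P^\star,Q_t)\le\sqrt{32}\ \mathbb E_{Q_t}\sqrt{I_t\sum_h\frac1{q_h}}\le8\sqrt{W\,\mathbb E_{Q_t}I_t}.$$
Average over the past, apply Cauchy–Schwarz across rounds, and use (3). The cumulative total variation is at most $8\sqrt{n\kappa W}$, and it is trivially at most $n$. By (1), the same bounds hold for the other two losses. □

### B.4 A fixed countable class

*Proof of Proposition 2.* Choose increasing integers $n_g$, $g\ge1$, with $4^{-g}\sqrt{n_g}/576\ge f(n_g)$. The initial state lies in component $g$ with probability $2^{-g}$. This component is the MDP of Appendix B.1 with
$$H=L=A=2,\qquad N=2n_g^2,\qquad\varepsilon_g=1/(4\sqrt{n_g}).$$
Its wrong policies form group $g$. They agree with the expert outside the component and share prior mass $2^{-g-1}$, distributed as before.

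Fix $g$ and consider the first $n_g$ episodes. A context of component $g$ repeats with probability at most $1/4$. A collision occurs in one of its fresh contexts with probability at most $n_g\varepsilon_g^2=1/16$. The total odds against the expert form a nonnegative supermartingale starting at one, so they ever exceed eight with probability at most $1/8$.

With probability at least $1/2$, none of these events occurs. The calculation in Lemma 6 then keeps the odds of group $g$ against the expert at $2^{-g}$. Its posterior mass is thus at least $2^{-g}/9$. At least half of its contexts are fresh in each of these rounds, which gives
$$\Delta_t\ge2^{-g}\cdot\frac12\cdot\frac{2^{-g}}9\cdot\frac{\varepsilon_g}2.$$
Taking expectations, summing, and using $\mathsf h^2\ge\Delta_t/2$ gives loss at least $4^{-g}\sqrt{n_g}/576$ by round $n_g$. The claim for PS follows from (2). □

### B.5 Policies with bounded action probabilities

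*Proof of Proposition 3.* Put $k=H-1$. Use actions $\pm1$, a uniform context from $[2n^2]$, and states that record the history. The expert is uniform everywhere. The return is one exactly when the last action is $-1$.

A wrong policy has a vector $\theta_x\in\{\pm1\}^k$ for each context. These vectors are independent and uniform under the wrong half of the prior. At step $h\le k$, the policy plays $\theta_{x,h}$ with probability $3/4$. After the actions $a\in\{\pm1\}^k$, it plays $+1$ with probability $3/4$ if $\langle a,\theta_x\rangle\ge k/4$, and is uniform otherwise. No policy has a larger expected return than the expert in any context.

On a wrong policy's own rollout, $\langle a,\theta_x\rangle$ has mean $k/2$. Hoeffding's inequality shows that it reaches $k/4$ with probability at least $1-e^{-k/32}\ge3/4$. Hence $\Delta_t\ge3\omega_t/16$.

In a fresh context with labels $(a',z')$, the odds are multiplied by $1+z'\xi_t/2$, where
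$$\xi_t=\mathbb E_\theta\Big[\mathbf 1\{\langle a,\theta\rangle\ge k/4\}\prod_{h\le k}\Big(1+\frac{\theta_ha'_h}2\Big)\Big]\in[0,1]$$
and $\theta$ is uniform. The labels $a'$ are uniform and independent of $a$. Averaging over them removes the product, so Hoeffding's inequality bounds the conditional mean of $\xi_t$ by $e^{-k/32}$.

With probability at least $1/2$, all $n$ contexts are distinct and $\sum_{t\le n}\xi_t\le1$. The odds then remain at least $\prod_t(1-\xi_t/2)\ge1/2$. Thus $\omega_t\ge1/3$ and $\Delta_t\ge1/16$ in all $n$ rounds. □

## C Proof of the class-size and tempering law

### C.1 Upper bounds

If $H=1$, the loss in round $t$ is at most $\frac12\mathbb E_{Q_t}I_t$. By (3), the total is at most $\kappa/(2\alpha)$.

For general $H$, choose $\beta\in(0,1]$ with $\gamma=\alpha\beta<1$, and put $c=\min\{\gamma,1-\gamma\}$. Define
$$V_t=\log\sum_\pi\Big(\frac{w_t(\pi)}{w_t(\pi^\star)}\Big)^\beta,\qquad v_t(\pi)=\frac{w_t(\pi)^\beta}{\sum_{\pi'}w_t(\pi')^\beta}.$$
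Since $\sum_\pi w_t(\pi)^\beta\le B^{1-\beta}$, we have
$$V_t\ge0,\qquad V_1\le\kappa+(1-\beta)\log B,\qquad v_t\ge B^{\beta-1}w_t.$$

Any two distributions satisfy $\sum p^\gamma q^{1-\gamma}\le1-2c\,\mathsf h^2(p,q)$. For $\gamma\le1/2$, this follows by summing $p^\gamma q^{1-\gamma}\le2\gamma\sqrt{pq}+(1-2\gamma)q$. The other case is symmetric.

Apply this inequality to the label laws of $\pi$ and $\pi^\star$ at the visited states. Since $V_{t+1}-V_t=\log\sum_\pi v_t(\pi)\Lambda_t(\pi)^\gamma$ and $\log x\le x-1$, we obtain
$$V_t-\mathbb E[V_{t+1}\mid\text{past}]\ge2cB^{\beta-1}\sum_{\pi,\pi'}w_t(\pi)w_t(\pi')\Gamma(\pi;\pi').$$
By convexity of $\mathsf h^2$ and Lemma 5, the loss in round $t$ is at most $240$ times the double sum. Telescoping gives
$$\sum_{t\ge1}\mathbb E\,\mathsf h^2(P^\star,Q_t)\le\frac{120\,B^{1-\beta}}c\big(\kappa+(1-\beta)\log B\big).$$

For $\alpha<1$, take $\beta=1$. The bound becomes $120\kappa/\min\{\alpha,1-\alpha\}$, for every class size. For $\alpha\ge1/2$, we may instead take $\beta=1-1/(4+\log B)$. Then $c\ge1/(4+\log B)$ and $B^{1-\beta}\le e$, so the bound is at most $120e(1+\kappa)(4+\log B)$. Together these prove the upper bounds in Theorem 4. □

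### C.2 The cost of slow updates

As in Anonymous (2026), copies of a policy can be made distinct on unreachable states. An instance also extends to longer horizons by appending states at which all policies agree.

Use one step. The expert plays $0$ and has prior mass $e^{-\kappa}$. The other $B-1$ policies are uniform on $\{0,1\}$ and share the remaining mass equally. This prior is uniform when $\kappa=\log B$.

The odds are $R_t=(e^\kappa-1)2^{-\alpha(t-1)}$. Whenever $t-1\le\kappa/\alpha$, they are at least $1/2$. The loss in such a round is $1-\sqrt{1-\omega_t/2}\ge1/12$. Hence, for every $H\ge1$,
$$\mathcal C_\alpha(B,H,\kappa)\ge\frac\kappa{12\alpha}.\tag{6}$$

### C.3 A two-step construction with few policies

The tables in Appendix B.1 use too many policies to attain the class-size law. We now arrange that each informative episode retains about a quarter of a group and multiplies the likelihood of each survivor by four.

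Fix integers $G,m\ge1$ with $(1-\alpha)m\le1$, and set
$$K=8Gm^2,\qquad N=\lceil17m4^m\log(2K)\rceil.$$

**Lemma 8 (A list containing all short patterns).** *There is a list of $N$ vectors in $\{\pm1\}^K$ such that, for each $0\le k\le m$, every assignment of signs to $2k$ distinct coordinates is matched by at least $N4^{-k}/2$ entries.*

*Proof.* Draw the entries independently and uniformly. For $k=m$, the Chernoff bound and a union bound give failure probability at most $(2K)^{2m}\exp(-N4^{-m}/8)<1$. For smaller $k$, fix $2(m-k)$ further coordinates and sum over their signs. □

**The environment.** The context $x\in[G]$ has probability $\rho_x\propto(16KG)^{-x}$. The first action is a pair $(j,y)\in[K]\times\{\pm1\}$, and the second state is $(x,j,y)$. The second action is a sign $z$, which we identify with the action $(1,z)$. The expert chooses $(j,y)$ and $z$ uniformly.

**The class.** For each context $x$ and list entry $\sigma$, define a policy that agrees with the expert outside context $x$. In context $x$, it draws $j$ uniformly and plays $(j,\sigma_j)$. At state $(x,j,y)$, it plays $z=y\sigma_j$. On its own rollouts in that context, it therefore always ends with $z=+1$.

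Group $x$ contains $2^{G-x}$ copies of each such policy, each with unnormalized weight one. Together with the expert, there are at most $N2^G$ policies. Assume $N2^G\le B$. We use either of two priors.

- Give the expert weight $N$. Split one member of group 1 into enough copies to reach $B$ policies, sharing its weight among them. The expert then has prior mass $2^{-G}$.
- Give the expert weight one. Add copies of one member of group 1, each of weight one, until there are $B$ policies. This prior is uniform.

In both cases, each list entry has total weight at least $2^{G-x}$ in group $x$. The expert and all groups after $x$ together have weight at most $N2^{G-x}$.

**Lemma 9 (Each group causes $m$ losses).** *Under either prior, PE has cumulative expected Hellinger loss at least $Gm/1296$.*

*Proof.* Update the unnormalized weights by multiplying by $\Lambda_t^\alpha$. An episode in context $x$ changes only group $x$. If the learner's first action is $(j,y)$ and the labels are $(j',y')$ and $z'$, then
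$$\Lambda_t(\sigma)=4\cdot\mathbf 1\{\sigma_{j'}=y',\ \sigma_j=yz'\}.\tag{7}$$
Call the episode *decisive for $x$* if $j'=j$ and $z'=-yy'$. The two conditions in (7) then conflict, and the whole group is eliminated. Given any past, the next episode is decisive for $x$ with probability $\rho_x/(2K)$.

Let $E_1$ be the event that, for each $x$, a decisive episode for $x$ occurs before any context larger than $x$ appears. Comparing the two waiting times gives
$$\mathbb P(E_1^c)\le\sum_{x=1}^G\frac{\sum_{x'>x}\rho_{x'}}{\rho_x/(2K)}\le G\cdot2K\cdot\frac2{16KG}=\frac14.$$

Every context appears infinitely often almost surely. Let $E_2$ be the event that, for each $x$, the $2m$ indices $j,j'$ in the first $m$ visits to $x$ are distinct. Every candidate chooses $j$ uniformly, so these indices are independent and uniform. Thus
$$\mathbb P(E_2^c)\le G\binom{2m}2\Big/K\le\frac14.$$

Work on $E_1\cap E_2$, which has probability at least $1/2$. The first $m$ visits to $x$ are not decisive, so they precede every visit to a larger context. They also follow the elimination of all earlier groups. Before visit $k+1$, where $k<m$, the labels have imposed signs on $2k$ distinct coordinates. By (7) and Lemma 8, group $x$ has weight at least
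$$2^{G-x}\cdot\tfrac12N4^{-k}\cdot4^{\alpha k}\ge N2^{G-x}/8.$$
All other policies together have weight at most $N2^{G-x}$. The posterior mass $\omega$ of group $x$ is therefore at least $1/9$.

Given context $x$, the learner ends with $z=+1$ with probability $(1+\omega)/2$, while the expert does so with probability $1/2$. The conditional total variation is at least $1/18$. By (1), the conditional Hellinger loss $\ell_t(x)$ is at least $1/648$.

The loss in round $t$ equals $\sum_x\rho_x\ell_t(x)$, and the realized context $x_t$ is independent of the past. By Tonelli's theorem, the expected total loss is
$$\mathbb E\sum_{t\ge1}\ell_t(x_t)\ge\frac12\cdot\frac{Gm}{648}.\qquad\square$$

*Proof of the lower bounds in Theorem 4.* Inequality (6) supplies the term $\kappa/\alpha$. For $H\ge2$, put
$$b=\lfloor\tfrac14\log_2B\rfloor,\qquad G=\min\{b,\lfloor\kappa/\log2\rfloor\},\qquad m=\min\{b,\lfloor1/(1-\alpha)\rfloor\}.$$
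For large $B$, these are positive integers and $N2^G=O(B^{3/4}\log^2B)$. The construction therefore fits in a class of size $B$ once $B\ge B_0$, for a universal constant $B_0$.

The first prior is admissible because $2^{-G}\ge e^{-\kappa}$. The uniform prior is admissible when $\kappa=\log B$. Since $\log2\le\kappa\le\log B$, we have $G=\Omega(\kappa)$. Also $m=\Omega(\min\{1/(1-\alpha),\log B\})$. Lemma 9 gives the second term of the theorem.

For $B<B_0$, that term is at most $\kappa\log B_0$, so (6) already covers it. The larger of the two lower bounds is at least half their sum, which completes the proof. □

## D Scope and remaining questions

All results assume that the class contains the expert and that each visited state receives one independent sampled label. They do not cover feedback that reveals the expert's full action distribution.

The classes in Theorem 1 are very large. For PE this is unavoidable, because Appendix C.1 bounds the cumulative Hellinger loss by $O(\kappa\log B)$. At fixed $\kappa$, a loss exponential in $H$ requires $\log B$ to be exponential in $H$.

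Theorem 1 fixes the action set and allows any finite class. Theorem 4 fixes the class size, and its construction uses $O(\log^3B)$ actions. We have not determined the joint law when both are fixed. The exact class-size dependence for commitments $1<L<H$ also remains open.
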